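\documentclass[final,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zb}{\boldsymbol{b}}
\newcommand{\zg}{\boldsymbol{g}}
\newcommand{\zt}{\boldsymbol{t}}
\newcommand{\zw}{\boldsymbol{w}}
\newcommand{\zx}{\boldsymbol{x}}
\newcommand{\zy}{\boldsymbol{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\feop}{\hfill\rule{1.5mm}{1.5mm}\par\medskip}

\begin{document}

\title{Worst-Case Limits of Sparse Total Least Squares for Multiuser
Detection under the Exponential Time Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse total least squares (TLS) is used for multiuser detection when
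imperfect pre-equalization perturbs the known code matrix. Its cost is
nonconvex even with an $\ell_1$ regularizer. In this work, we determine how
closely this cost can be minimized, in the worst case over received vectors
and over $L\times K$ code matrices with entries $\pm1$ and $L<K$. For the
$\ell_1$-penalized problem, a single Lasso that ignores the perturbation comes
within a factor $1+N$ of the cost of every vector of energy at most $N$. We
prove that, under the exponential time hypothesis, no polynomial-time
algorithm guarantees a smaller constant, for any $N>0$. For the problem with
an $\ell_1$ budget, we find the trade-off between accuracy and time. Against
vectors close in Euclidean norm to an activity pattern of $M$ users, guessing
$j$ users gives a factor close to $(1+M)/(1+j)$ in time $K^{j+O(1)}$. Under
the strong exponential time hypothesis, for fixed $2\le j<M$, every smaller
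constant requires time $K^{j+1-o(1)}$. Both problems are also strongly
NP-hard. The bounds concern the value of the TLS cost, not the detection error
rate of random codes.
\end{abstract}

\section{Introduction}
In a random access bandwidth request, each active terminal sends one of $K$
known binary phase shift keying (BPSK) codes over $L<K$ subcarriers. The base
station must identify the active codes from their superposition. Hyder
\cite{hyder} proposed that the terminals pre-equalize their codes. Since the
channel estimates are inaccurate, the base station then sees a sparse
combination of the columns of a perturbed code matrix. The stronger of the two
detectors in \cite{hyder} estimates the perturbation and the activity jointly,
through the sparse total least squares (TLS) criterion of Zhu, Leus and
Giannakis \cite{zlg}. It outperforms the Lasso in simulations with strong
noise, but \cite{hyder} points out that efficient solvers with a global
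guarantee are lacking. We ask what guarantee such a solver could have.

TLS with a quadratic constraint can be solved globally and efficiently
\cite{bbt}. With sparsity, the available methods are either local, such as
alternating minimization \cite{zlg}, reweighted least squares
\cite{han,hyder} and proximal splitting \cite{arab}, or rely on branch and
bound with no polynomial time bound \cite{zlg}. For $p<1$, $\ell_p$
minimization is NP-hard even without a perturbation \cite{gjy}. We therefore
study $p=1$, where the perturbation is the only source of nonconvexity. We
know of no earlier hardness or approximation result for this case.

The closest lower bounds concern other problems. Quadratic programming and
norm maximization over polytopes are hard to approximate within any constant
\cite{br,brieden}. Approximating the $2\to4$ norm, an analytic measure of
sparsity in a subspace, is hard under the exponential time hypothesis
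\cite{barak}. Lower bounds on the exponent of the running time are known for
$\ell_0$-constrained regression \cite{gv} and for approximate dominating set
\cite{klm}. Here we seek the exact factor that can be reached in a given time.
Our contributions are the following.
\begin{enumerate}
\item We analyze a simple solver that guesses $j$ coordinates and runs a Lasso
with one extra linear constraint. Its cost exceeds that of any feasible $\zx$
by essentially at most $(1+\|\zx\|_2^2)/(1+\|\zx\|_{(j)}^2)$, where
$\|\zx\|_{(j)}^2$ is the energy of the $j$ largest entries.
\item For the $\ell_1$-penalized problem, we show under the exponential time
hypothesis that the plain Lasso has the best possible polynomial-time
guarantee in terms of the energy of $\zx$.
\item For the problem with an $\ell_1$ budget, we show under the strong
exponential time hypothesis that the factor in item 1 cannot be improved in
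time $O(K^{j+1-\delta})$. This holds for every fixed $j\ge2$ and $\delta>0$,
and for $\zx$ near any fixed profile of more than $j$ positive rational
amplitudes.
\item We show that both problems are strongly NP-hard. All of these lower
bounds hold for BPSK matrices with $L<K$, chosen in the worst case.
\end{enumerate}

Several ingredients are borrowed. Fixing one coordinate to convexify a search
for sparse vectors appears in \cite{sww,dh}. The polynomial test in Appendix A
is the protocol of Aaronson and Wigderson \cite{aw}, brought into hardness of
approximation in \cite{arw} and used with many parties in \cite{klm}. The
shares to which we apply it come from Rabin's information dispersal
\cite{rabin}. The new step is to test every set of $j+1$ shares at once, and
to couple shares and tests only through the marginals of signed measures. This
limits the energy of a spurious solution to that of $j$ users, with no loss in
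the constant.

{\bf Notations:} We write $[m]=\{1,\dots,m\}$, and $\one$ is a vector of ones.
The energy of $\zx$ is $\|\zx\|_2^2$. The Euclidean norm of its $j$ entries of
largest magnitude is $\|\zx\|_{(j)}$, with $\|\zx\|_{(0)}=0$. The field with
$q$ elements is $\mathbb{F}_q$.

\section{Data Model and Problem Statement}
\subsection{System Model}
Following \cite{hyder}, the real part of the received vector is
\begin{equation}
\zy=(\bC-\bQ)\mathring{\zx}+\boldsymbol{\vartheta}.
\end{equation}
Here $\bC\in\{\pm1\}^{L\times K}$ is the code matrix, $\bQ$ is the unknown
error left by pre-equalization, and $\boldsymbol{\vartheta}$ is noise. With
$M$ active users, $\mathring{\zx}$ has $M$ entries equal to one and the others
equal to zero.

\subsection{Sparse TLS Formulations}
The TLS cost of a real vector $\zx$ is the least total error that explains
$\zy$. By \cite[Lemma 1]{zlg}, it equals
\begin{align}
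E(\zx)&=\min_{\bQ}\left\{\|\zy-(\bC-\bQ)\zx\|_2^2+\|\bQ\|_F^2\right\}
\nonumber\\
&=\frac{\|\zy-\bC\zx\|_2^2}{1+\|\zx\|_2^2}.
\end{align}
We consider the minimization of
\begin{equation}\label{eq:F}
F(\zx)=E(\zx)+\lambda\|\zx\|_1\quad\text{subject to}\quad\|\zx\|_1\le R
\end{equation}
in the two forms introduced in \cite{zlg}.
\begin{itemize}
\item {\bf Problem I (penalty):} $\lambda>0$ and $R=\infty$. This is the
criterion adopted in \cite{hyder}, taken with $p=1$ and before the binary
constraint is added.
\item {\bf Problem II (budget):} $\lambda=0$ and $R<\infty$.
\end{itemize}
Replacing the denominator of $E$ by one gives the two usual forms of the Lasso.

\subsection{Formal Problem Statement}
An algorithm receives $\bC$, $\zy$ and either $\lambda$ or $R$, all rational.
It returns a feasible rational vector $\hat{\zx}$. We say that it has
\emph{factor $\alpha$ against a class} of vectors if, on every input,
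\begin{equation}
F(\hat{\zx})\le\alpha F(\zx)\quad\text{for all feasible $\zx$ in the class.}
\end{equation}
For the class of all vectors, this is the usual approximation ratio. Our goal
is the smallest factor that a deterministic algorithm can reach in a given
time.

We use two standard conjectures on the satisfiability of $k$-CNF formulas with
$n$ variables \cite{ip}. The exponential time hypothesis (ETH) states that,
for some $s>0$, the case $k=3$ cannot be solved in time $O(2^{sn})$. The
strong version (SETH) states that, for every $s<1$, some $k$ cannot be solved
in time $O(2^{sn})$.

We also use the sparsification lemma \cite{ipz}. For fixed $k$ and
$\varepsilon>0$, it rewrites a $k$-CNF formula, in time
$2^{\varepsilon n}\mathrm{poly}(n)$, as a disjunction of at most
$2^{\varepsilon n}$ such formulas with $O(n)$ clauses each. It thus suffices
to treat formulas with $O(n)$ clauses, provided that the resulting exponent
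does not depend on the hidden constant.

\section{Lasso Based Solver}
\subsection{The Guessed-User Lasso}
The denominator of $E$ rewards vectors of large energy. If
$\zg^\top\zx\ge\|\zg\|_2^2$ for a known vector $\zg$, then
$\|\zx\|_2\ge\|\zg\|_2$. Part of the reward can therefore be secured by one
linear constraint. The algorithm in Table~\ref{tab:alg} tries all $j$-sparse
vectors $\zg$ on a grid. For $j=0$, it is the Lasso.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Guessed-user Lasso}\label{tab:alg}
\begin{tabular}{p{0.92\columnwidth}}
\hline
{\bf Input:} an instance of \eqref{eq:F}, an integer $j\ge0$ and
$\epsilon\in(0,1]$.\\
{\bf Initialization:} Set $H=1+\lceil8\sqrt j/\epsilon\rceil$. Set
$R_0=\|\zy\|_2^2/\lambda$ in Problem I and $R_0=R$ in Problem II.\\
{\bf Loop:} for $i=0,\dots,\lceil\log_2(1+R_0)\rceil$ and every $\zg$ with at
most $j$ nonzero entries, each in $(2^i/H)\{-H,\dots,H\}$:\\
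\quad Minimize $\|\zy-\bC\zx\|_2^2/(1+\|\zg\|_2^2)+\lambda\|\zx\|_1$\\
\quad subject to $\|\zx\|_1\le R$ and $\zg^\top\zx\ge\|\zg\|_2^2$, if feasible.\\
{\bf Output:} the minimizer $\hat{\zx}$ with the smallest value of $F$.\\
\hline
\end{tabular}
\end{table}

\subsection{Performance Analysis}
Define
\begin{equation}
\Gamma_j(\zx)=\frac{1+\|\zx\|_2^2}{1+\|\zx\|_{(j)}^2}.
\end{equation}
An activity pattern of $M\ge j$ users has $\Gamma_j=(1+M)/(1+j)$.

\begin{Lem}\label{lem:alg}
For every feasible $\zx$, the output of Table~\ref{tab:alg} satisfies
$F(\hat{\zx})\le(1+\epsilon)\Gamma_j(\zx)F(\zx)$. For $j=0$, the factor
$1+\epsilon$ can be omitted.
\end{Lem}
{\bf Proof:} The objective of each convex program is at least $F$ on its
feasible set. Hence
\begin{equation}\label{eq:sur}
F(\hat{\zx})\le\frac{1+\|\zx\|_2^2}{1+\|\zg\|_2^2}\,F(\zx)
\end{equation}
whenever $\zx$ is feasible for the guess $\zg$. The guess $\zg=0$ settles the
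case $j=0$ and gives $F(\hat{\zx})\le F(0)$. In Problem I, $\|\zx\|_1>R_0$
implies $F(\zx)>F(0)$, so we may assume $\|\zx\|_1\le R_0$.

Let $j\ge1$, and take the least $i\ge0$ with $2^i\ge\|\zx\|_\infty$. Then
$2^i\le2(1+\|\zx\|_{(j)}^2)^{1/2}$. Form $\zg$ by keeping the $j$ largest
entries of $\zx$ and rounding them toward zero on the grid. Then
$\zg^\top\zx\ge\|\zg\|_2^2$. The rounding error has norm at most
$\sqrt j\,2^i/H$, so
\[
(1+\|\zg\|_2^2)^{1/2}\ge(1-\epsilon/4)(1+\|\zx\|_{(j)}^2)^{1/2}.
\]
Now use \eqref{eq:sur} and $(1-\epsilon/4)^{-2}\le1+\epsilon$. \feop

Convex quadratic programs can be solved exactly in polynomial time \cite{ktk}.
For fixed $j$ and $\epsilon$, $L<K$, and input numbers of $O(\log K)$ bits,
the running time is therefore $K^{j+O(1)}$. The additive constant in the
exponent does not depend on $j$.

\section{Limits of Efficient Solvers}
\subsection{Main Results}
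We call an input a \emph{BPSK instance} if $\bC\in\{\pm1\}^{L\times K}$,
$L<K$, and all other input numbers are rationals of $O(\log K)$ bits. Exact
minimization is already hard on such inputs.

\begin{Pro}\label{pro:np}
Problems I and II are strongly NP-hard on BPSK instances.
\end{Pro}
{\bf Proof:} See Appendix C. \feop

By Lemma~\ref{lem:alg}, the Lasso has factor $1+N$ against the vectors of
energy at most $N$. This constant is optimal.

\begin{Thm}\label{thm:pen}
Assume ETH, and fix $N>0$ and $1\le\alpha<1+N$. No polynomial-time algorithm
for Problem I has factor $\alpha$ against $\{\zx:\|\zx\|_2^2\le N\}$, even on
BPSK instances. In particular, Problem I has no polynomial-time approximation
within any constant ratio.
\end{Thm}

For Problem II, we match Lemma~\ref{lem:alg} profile by profile. Given
$\zt=(t_1,\dots,t_M)$ and $\eta>0$, let $\mathcal{X}(\zt,\eta)$ consist of the
vectors within Euclidean distance $\eta$ of a vector whose nonzero entries are
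$t_1,\dots,t_M$.

\begin{Thm}\label{thm:bud}
Assume SETH. Fix integers $2\le j<M$, positive rationals $t_1,\dots,t_M$,
numbers $\eta,\delta>0$, and $1\le\alpha<\Gamma_j(\zt)$. No algorithm for
Problem II with running time $O(K^{j+1-\delta})$ has factor $\alpha$ against
$\mathcal{X}(\zt,\eta)$, even on BPSK instances.
\end{Thm}

Take $\zt=\one$ and $3\le j\le M$, and let $\epsilon$ and $\eta$ be small.
Lemma~\ref{lem:alg} reaches a factor close to $(1+M)/(1+j)$ in time
$K^{j+O(1)}$. Theorem~\ref{thm:bud}, applied with $j-1$, shows that this
factor needs time $K^{j-o(1)}$. Up to an absolute additive constant in the
exponent, each further factor of $K$ in running time buys the energy of one
user.

The remainder of this section constructs the hard instances.

\subsection{BPSK Representation of Linear Equations}
Consider equations $\bA\zx=\zb$ and $\one^\top\zx=R$, where
$\bA\in\{0,1\}^{m\times K}$. Let $e(\zx)$ be their largest absolute violation,
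and let $\rho>0$. We form an instance with $L=m+2$ as follows. For each row
$\bA_i$ of $\bA$, include the row $2\bA_i-\one^\top$ in $\bC$, with received
value $2b_i-R$. Then include the row $\one^\top$ twice, with received values
$R+\rho$ and $R-\rho$. Put
\[
f(\zx)=E(\zx)/(2\rho^2).
\]

\begin{Lem}\label{lem:bpsk}
For every $\zx$,
\[
f(\zx)\ge\frac{1+e(\zx)^2/(2\rho^2)}{1+\|\zx\|_2^2},
\]
with equality when $e(\zx)=0$.
\end{Lem}
{\bf Proof:} Let $e_0=\one^\top\zx-R$ and $e_i=\bA_i\zx-b_i$. Then
$\|\zy-\bC\zx\|_2^2=2\rho^2+\Delta$, where
$\Delta=2e_0^2+\sum_i(2e_i-e_0)^2$. Both $|e_0|$ and $|2e_i-e_0|$ are at most
$\sqrt\Delta$, and hence so is $|e_i|$. \feop

For small $\rho$, minimizing the TLS cost thus amounts to finding a solution
of large energy.

\subsection{Labels and Tests}
Fix $k\ge3$, integers $1\le j<M$, and a positive rational vector $\zt$ of
length $M$. Let $\phi$ be a $k$-CNF formula with $n$ variables and $O(n)$
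clauses. Asymptotic notation refers to $n\to\infty$ with all of these
parameters fixed, uniformly in $\phi$ and in the vectors considered.

Each user $u\in[M]$ will choose a label, which holds about $n/(j+1)$ bits of
information on an assignment. A test sees only a short report on each label.

\begin{Lem}\label{lem:test}
In time $2^{n/(j+1)+o(n)}$, one can construct a prime $q=\Theta(n)$, sets
$\cA$ and $\cB$ with $|\cA|=2^{n/(j+1)+o(n)}$ and $|\cB|=2^{o(n)}$, and, for
each $z\in\mathbb{F}_q$, a map $h_z:\cA\to\cB$ and a nonempty set
$\cV_z\subseteq\cB^M$, with the following properties.
\begin{enumerate}
\item[(a)] If $\phi$ is satisfiable, there are $a_1,\dots,a_M\in\cA$ with
$(h_z(a_u))_{u\in[M]}\in\cV_z$ for all $z$.
\item[(b)] Let $\phi$ be unsatisfiable, let $U\subseteq[M]$ have size $j+1$,
and let $a_u\in\cA$ for $u\in U$. Then only $O(\sqrt n)$ points $z$ admit a
$v\in\cV_z$ with $v_u=h_z(a_u)$ for all $u\in U$.
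\item[(c)] If $a\ne a'$, then $h_z(a)=h_z(a')$ for only $O(\sqrt n)$ points $z$.
\end{enumerate}
\end{Lem}
{\bf Proof:} See Appendix A. \feop

A real vector need not choose one label per user. It may mix many labels, with
either sign. The next lemma shows that, if $\phi$ is unsatisfiable, such
mixtures carry little energy.

\begin{Lem}\label{lem:energy}
Let $\phi$ be unsatisfiable, and fix $B>0$. Let $\pi_u\in\mathbb{R}^{\cA}$ and
$\nu_z\in\mathbb{R}^{\cV_z}$ satisfy $\sum_u\|\pi_u\|_1\le B$ and
$\bar\nu:=q^{-1}\sum_z\|\nu_z\|_1\le B$. Suppose that, for all $u$, $z$ and
$b\in\cB$,
\begin{equation}\label{eq:marg}
\Big|\sum_{a:\,h_z(a)=b}\pi_u(a)-\sum_{v:\,v_u=b}\nu_z(v)\Big|\le\frac1n.
\end{equation}
Then
\[
\Big(\sum_ut_u^2\|\pi_u\|_2^2\Big)^{1/2}\le\|\zt\|_{(j)}\,\bar\nu+o(1).
\]
\end{Lem}
{\bf Proof:} See Appendix B. \feop

\subsection{Design of the Hard Instances}
Let $d$ be a common denominator of the $t_u$. Set $\theta=1/(dq^2)$ and
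$R=3\|\zt\|_1$. The vector $\zx$ consists of
\begin{itemize}
\item a \emph{main block} $\zx^u\in\mathbb{R}^{\cA}$ for each $u\in[M]$;
\item copies $\zx^{u,i}\in\mathbb{R}^{\cA}$, $1\le i\le t_u/\theta$, for each $u$;
\item copies $\zw^{z,i}\in\mathbb{R}^{\cV_z}$, $1\le i\le dq\|\zt\|_1$, for
each $z\in\mathbb{F}_q$.
\end{itemize}
Its length is $K=2^{n/(j+1)+o(n)}$. The copies allow a block to use up
$\ell_1$ norm while contributing almost no energy. For all indices, impose
\begin{gather}
\one^\top\zx^{u,i}=\theta,\qquad\one^\top\zw^{z,i}=\theta,\label{eq:e1}\\
\zx^{u,i}=\zx^{u,1},\qquad\zw^{z,i}=\zw^{z,1}\quad(i\ge2),\label{eq:e2}\\
\zx^u=\textstyle\sum_i\zx^{u,i},\label{eq:e3}\\
\sum_{a:\,h_z(a)=b}\zx^{u,1}(a)=\sum_{v:\,v_u=b}\zw^{z,1}(v).\label{eq:e4}
\end{gather}
In each scalar equation of \eqref{eq:e2}--\eqref{eq:e4}, move the right side
to the left. Then add the equations \eqref{eq:e1} of the copies that appeared
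on the right. All coefficients are now $0$ or $1$. Apply the representation of
Lemma~\ref{lem:bpsk} to this system, with $\rho=K^{-6}$.

The equations \eqref{eq:e2}--\eqref{eq:e3} number at most $K-M|\cA|$, and all
others number $2^{o(n)}$. Hence $L<K$ for large $n$. We have obtained a BPSK
instance in time $K^{2+o(1)}$.

\begin{Lem}\label{lem:gap}
If $\phi$ is satisfiable, there is an $\zx^\circ$ with $\|\zx^\circ\|_1=R$ and
$f(\zx^\circ)\le1/(1+\|\zt\|_2^2)$. It has $M$ entries equal to
$t_1,\dots,t_M$, and its other entries have total energy $o(1)$.

If $\phi$ is unsatisfiable and $\beta\ge1$ is fixed, every $\zx$ with
$\|\zx\|_1\le\beta R$ satisfies
\begin{equation}\label{eq:no}
f(\zx)\ge\frac{1}{1+(3\beta-2)^2\|\zt\|_{(j)}^2}-o(1).
\end{equation}
\end{Lem}
{\bf Proof:} Given vectors $\pi_u$ and $\nu_z$, let $\tilde{\zx}$ have main
blocks $t_u\pi_u$ and copies $\theta\pi_u$ and $\theta\nu_z$. Then
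\begin{equation}\label{eq:l1}
\|\tilde{\zx}\|_1=2\sum_ut_u\|\pi_u\|_1+\|\zt\|_1\bar\nu.
\end{equation}
Each entry outside the main blocks is repeated at least $q$ times. These
entries therefore have total energy at most $\|\tilde{\zx}\|_1^2/q$.

Suppose that $\phi$ is satisfiable, and take the labels of
Lemma~\ref{lem:test}(a). Let $\pi_u$ be the unit vector at $a_u$, and let
$\nu_z$ be the unit vector at $(h_z(a_u))_u$. Then $\zx^\circ=\tilde{\zx}$
satisfies \eqref{eq:e1}--\eqref{eq:e4} and $\one^\top\zx^\circ=R$.
Lemma~\ref{lem:bpsk} gives the first claim.

Now suppose that $\phi$ is unsatisfiable and $\|\zx\|_1\le\beta R$. We may
assume $f(\zx)<1$, so Lemma~\ref{lem:bpsk} gives $e(\zx)=O(K^{-6})$. Each
equation in \eqref{eq:e1}--\eqref{eq:e4} is a signed sum of at most $K+1$ of
the transformed equations. It therefore holds up to $O(K^{-5})$.

Put $\pi_u=\zx^{u,1}/\theta$ and $\nu_z=\zw^{z,1}/\theta$, and note that
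$1/\theta\le K$ for large $n$. Then \eqref{eq:e4} implies \eqref{eq:marg},
while \eqref{eq:e1}--\eqref{eq:e3} imply
\begin{equation}\label{eq:close}
\|\pi_u\|_1\ge1-O(K^{-4}),\quad\|\zx-\tilde{\zx}\|_1=O(K^{-3}).
\end{equation}
By \eqref{eq:l1}, $\sum_u\|\pi_u\|_1$ is bounded and
$\bar\nu\le3\beta-2+o(1)$. Lemma~\ref{lem:energy} bounds the energy of the
main blocks of $\tilde{\zx}$, and its copies have energy $o(1)$. Hence
\[
\|\zx\|_2\le(3\beta-2)\|\zt\|_{(j)}+o(1),
\]
and Lemma~\ref{lem:bpsk} gives \eqref{eq:no}. \feop

\subsection{Proofs of the Theorems}
{\bf Proof of Theorem~\ref{thm:bud}:} Suppose that such an algorithm exists.
We may assume $\delta<1$. Run it on the instance above with budget $R$.

If $\phi$ is satisfiable, then $\zx^\circ\in\mathcal{X}(\zt,\eta)$ for large
$n$, so $f(\hat{\zx})\le\alpha/(1+\|\zt\|_2^2)$. Otherwise, \eqref{eq:no} with
$\beta=1$ gives $f(\hat{\zx})\ge1/(1+\|\zt\|_{(j)}^2)-o(1)$. Since
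$\alpha<\Gamma_j(\zt)$, the two bounds are separated by a positive constant.

To tell them apart, round the entries of $\hat{\zx}$ toward zero to multiples
of $K^{-9}$. This takes time nearly linear in the length of the output. It
changes $\bC\hat{\zx}$ by $o(\rho)$ in norm, and hence changes $f(\hat{\zx})$
by a factor $1+o(1)$. The rounded cost can be evaluated in time $K^{2+o(1)}$.

We have decided $\phi$ in time
\[
K^{j+1-\delta+o(1)}=2^{(1-\delta/(j+1))n+o(n)}.
\]
The leading exponent depends neither on $k$ nor on the clause density. With
the sparsification lemma, this contradicts SETH. \feop

{\bf Proof of Theorem~\ref{thm:pen}:} Suppose that such an algorithm exists.
Choose $c\ge3$ so that running it on a BPSK instance and evaluating its cost
take time $O(K^c)$. Take $k=3$, and choose $j\ge1$ with $c/(j+1)$ smaller than
the constant $s$ in ETH.

Pick a rational $r>0$ with $\alpha<1+r^2<1+N$. Next pick a rational
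$\kappa\in(0,1)$ that is small enough, and then a square $M>j$ that is large
enough, so that
\begin{equation}\label{eq:choice}
\alpha\Big(\frac1{1+r^2}+\kappa\Big)<\frac{1}{1+9jr^2/(\kappa^2M)}.
\end{equation}
Build the instance with $t_u=r/\sqrt M$ for all $u$. Drop the budget and set
$\lambda=2\rho^2\kappa/R$, where $R$ still denotes $3\|\zt\|_1$. Then
\[
F(\zx)/(2\rho^2)=f(\zx)+\kappa\|\zx\|_1/R.
\]

If $\phi$ is satisfiable, then $\|\zx^\circ\|_2^2=r^2+o(1)\le N$. Hence
$F(\hat{\zx})/(2\rho^2)$ is at most the left side of \eqref{eq:choice}.

Suppose that $\phi$ is unsatisfiable. If $\|\zx\|_1>R/\kappa$, then
$F(\zx)/(2\rho^2)>1$. Otherwise, \eqref{eq:no} applies with $\beta=1/\kappa$
and $\|\zt\|_{(j)}^2=jr^2/M$. In both cases, $F(\zx)/(2\rho^2)$ is at least
the right side of \eqref{eq:choice}, up to $o(1)$.

We can thus decide $\phi$ in time $2^{cn/(j+1)+o(n)}$. With the
sparsification lemma, this contradicts ETH. For the last assertion, take
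$N=\alpha$. \feop

\begin{Rem}
For $\zt=\one$, the vector $\zx^\circ$ is not exactly binary. Its small
entries have vanishing energy, but they use two thirds of the budget. If
integer code matrices are allowed, Theorem~\ref{thm:bud} holds with $\ell_1$
distance in the definition of $\mathcal{X}(\zt,\eta)$. To see this, multiply
the columns of all copies by $n$ and take the budget $(1+2/n)\|\zt\|_1$. In
the unscaled variables, \eqref{eq:marg} and \eqref{eq:close} still hold. The
budget gives
\[
\Big(1+\frac1n\Big)\sum_ut_u\|\pi_u\|_1+\frac{\|\zt\|_1\bar\nu}{n}
\le\Big(1+\frac2n\Big)\|\zt\|_1+O(K^{-3}).
\]
Hence $\bar\nu\le1+o(1)$, and the proof is otherwise unchanged.
\end{Rem}

\section{Conclusion}
Sparse TLS differs from the Lasso only through the denominator
$1+\|\zx\|_2^2$. We have determined how much of this denominator an algorithm
can exploit on worst-case BPSK instances. With an $\ell_1$ penalty and under
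ETH, no polynomial-time solver improves on the energy-based guarantee of the
Lasso. With an $\ell_1$ budget and under SETH, guessing the strongest users is
optimal up to an additive constant in the exponent of the running time.

These results do not conflict with the gains observed in \cite{hyder} for
pseudo-random codes. They show that a proof of better guarantees must use
further assumptions, such as a statistical model for the codes. We have not
determined the optimal factor against exactly binary vectors, nor the
trade-off for each profile in Problem I.

\appendices
\section{Proof of Lemma \ref{lem:test}}
\emph{Shares.} Let $m=\lceil\log_2M\rceil$, and choose distinct points
$\gamma_1,\dots,\gamma_M$ in $\mathbb{G}=\mathbb{F}_{2^m}$. Add $O(1)$
variables so that $(j+1)m$ divides $n$, and split the variables into groups of
that size. Read each group as the coefficient vector of a polynomial of degree
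at most $j$ over $\mathbb{G}$.

The $u$-th \emph{share} of an assignment lists the values of these polynomials
at $\gamma_u$. It has $n/(j+1)$ bits. If $|U|=j+1$, interpolation shows that
any strings $(s_u)_{u\in U}$ of this length are the shares of exactly one
assignment.

\emph{Polynomials.} Add a tautological clause for each variable, so that every
variable occurs. By repeating literals and clauses, arrange that each clause
has exactly $k$ literals and that the clauses are indexed by $(r,l)\in[T]^2$,
where $T=O(\sqrt n)$. Choose a prime $q\in[n,2n]$. For large $n$, we have
$q>T$.

For a share $s$, let $s[r,l]\in\mathbb{G}^k$ list its entries in the groups of
the $k$ literals of clause $(r,l)$. For $\sigma\in\mathbb{G}^k$, let
$p_{s,r,\sigma}\in\mathbb{F}_q[z]$ be the polynomial of degree less than $T$
whose value at $l\in[T]$ is $1$ if $s[r,l]=\sigma$, and $0$ otherwise.

Fix $U$ of size $j+1$. A tuple
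$\boldsymbol{\sigma}=(\sigma_u)_{u\in U}\in(\mathbb{G}^k)^U$ determines, by
interpolation in each of its $k$ positions, a truth value for each literal of
clause $(r,l)$. Let $\chi_{U,r,\boldsymbol{\sigma}}$ be the polynomial of
degree less than $T$ whose value at $l\in[T]$ is $1$ if all these literals are
false, and $0$ otherwise. For shares $(s_u)_{u\in U}$, put
\begin{equation}\label{eq:G}
G_U(z)=\sum_{r=1}^T\sum_{\boldsymbol{\sigma}}
\chi_{U,r,\boldsymbol{\sigma}}(z)\prod_{u\in U}p_{s_u,r,\sigma_u}(z).
\end{equation}
Its degree is less than $(j+2)T$. The value $G_U(l)$ counts the clauses
$(r,l)$, $r\in[T]$, violated by the assignment that the shares determine.
Since $q>T$, this assignment satisfies $\phi$ if and only if $G_U$ vanishes on
$[T]$.

\emph{Labels and tests.} A label $a\in\cA$ consists of a share $s$ and, for
every $U$ of size $j+1$, a polynomial $g_U$ of degree less than $(j+2)T$ that
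vanishes on $[T]$. The report $h_z(a)$ lists all values $p_{s,r,\sigma}(z)$
and $g_U(z)$. Let $\cB$ be the set of all lists of this length over
$\mathbb{F}_q$.

A tuple $v\in\cB^M$ belongs to $\cV_z$ if the following holds for every $U$.
The right side of \eqref{eq:G}, computed from the values listed in
$(v_u)_{u\in U}$, equals the value of $g_U(z)$ listed in $v_{\min U}$. The
zero tuple qualifies, so $\cV_z$ is nonempty.

A report has $O(\sqrt n\log n)$ bits, and so do the polynomials $g_U$ of a
label. The stated sizes follow. All maps and sets can be listed by enumeration
within the stated time.

\emph{The three properties.} For (a), take the shares of a satisfying
assignment and let $g_U=G_U$ in every label.

For (b), the given shares determine an assignment that violates $\phi$. Thus
$G_U$ does not vanish on $[T]$, and it differs from the polynomial $g_U$ in
$a_{\min U}$. A tuple $v$ as in (b) forces $G_U(z)=g_U(z)$, which holds at
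fewer than $(j+2)T$ points.

For (c), distinct labels differ in some $g_U$ or in some entry of the share.
In the second case they differ in some $p_{s,r,\sigma}$, because every group
occurs in a clause. In both cases, their reports agree at fewer than $(j+2)T$
points. \feop

\section{Proof of Lemma \ref{lem:energy}}
Fix $\tau>0$. Call a pair $(u,a)$ \emph{heavy} if $|\pi_u(a)|\ge\tau$. There
are at most $B/\tau$ heavy pairs. The values $\pi_u(a)$ at the other pairs
have Euclidean norm at most $\sqrt{B\tau}$.

Say that $v\in\cV_z$ \emph{matches} $(u,a)$ if $v_u=h_z(a)$. Call $z$
\emph{good} if
\begin{enumerate}
\item[(i)] no $v\in\cV_z$ matches heavy pairs of $j+1$ different users, and
\item[(ii)] every heavy pair $(u,a)$ satisfies
\[
\sum_{a'\ne a:\ h_z(a')=h_z(a)}|\pi_u(a')|<\tau.
\]
\end{enumerate}
By Lemma~\ref{lem:test}(b), condition (i) fails at no more than
$(B/\tau)^{j+1}O(\sqrt n)$ points. By Lemma~\ref{lem:test}(c), each sum in
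(ii) has average $O(B/\sqrt n)$ over $z$. Markov's inequality and a union
bound show that all but $o(q)$ points are good. We can therefore fix a good
$z$ with $\|\nu_z\|_1\le\bar\nu+o(1)$.

By (ii), two heavy labels of the same user have different reports. Together
with (i), this shows that each $v\in\cV_z$ matches at most $j$ heavy pairs,
all of different users. Let $\boldsymbol{\psi}_v$ be the vector indexed by the
heavy pairs whose entry at $(u,a)$ is $t_u$ if $v$ matches $(u,a)$, and zero
otherwise. Then $\|\boldsymbol{\psi}_v\|_2\le\|\zt\|_{(j)}$, so
\begin{equation}\label{eq:tri}
\Big\|\sum_v\nu_z(v)\boldsymbol{\psi}_v\Big\|_2
\le\|\zt\|_{(j)}\|\nu_z\|_1.
\end{equation}

For $n\ge1/\tau$, condition (ii) and \eqref{eq:marg} show that every heavy
pair satisfies
\[
\Big|\pi_u(a)-\sum_{v:\,v_u=h_z(a)}\nu_z(v)\Big|\le2\tau.
\]
On the heavy pairs, the vector $(t_u\pi_u(a))$ thus differs from the vector in
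\eqref{eq:tri} by at most $2\|\zt\|_\infty\sqrt{B\tau}$ in norm. Including the
remaining pairs gives
\[
\Big(\sum_ut_u^2\|\pi_u\|_2^2\Big)^{1/2}
\le\|\zt\|_{(j)}\bar\nu+3\|\zt\|_\infty\sqrt{B\tau}+o(1).
\]
For fixed $\tau$, the last term is uniform in $\pi_u$ and $\nu_z$. Since
$\tau$ was arbitrary, the lemma follows. \feop

\section{Proof of Proposition \ref{pro:np}}
We reduce from exact cover by 3-sets, which is NP-complete \cite{gj}. The
input consists of $K$ triples in a set of $3M$ elements, and the question is
whether $M$ of them partition the set. By repeating triples, we may assume
that $K$ is large and $K>3M+2$. Let $\bA$ be the incidence matrix. Apply
Lemma~\ref{lem:bpsk} to $\bA\zx=\one$ and $\one^\top\zx=M$, with
$\rho=K^{-10}$.

For Problem II, take the budget $M$ and put $\Phi=f$. For Problem I, take
$\lambda=2\rho^2K^3$ and put
\[
\Phi(\zx)=f(\zx)+K^3(\|\zx\|_1-M).
\]
In each case, $\Phi$ is an increasing affine function of $F$. The indicator
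vector of an exact cover has $\Phi=1/(1+M)$.

Suppose that there is no exact cover, and let $\zx$ be feasible with
$\Phi(\zx)\le1$. In both problems, $\|\zx\|_1\le M+K^{-3}$ and
$f(\zx)\le K^4$. Lemma~\ref{lem:bpsk} then gives $e(\zx)=O(K^{-7})$. The
negative entries of $\zx$ have total magnitude
$(\|\zx\|_1-\one^\top\zx)/2\le K^{-3}$. Every entry occurs in an equation of
$\bA\zx=\one$, so all entries lie in $[-K^{-3},1+2K^{-3}]$.

Let $\bar{\zx}$ be a nearest binary vector. It violates some equation of
$\bA\zx=\one$ by at least one, so $\|\zx-\bar{\zx}\|_1\ge1-e(\zx)$. Each entry
also satisfies $x_i(1-x_i)\ge|x_i-\bar x_i|/2-O(K^{-3})$. Hence
\[
\|\zx\|_2^2=\one^\top\zx-\sum_ix_i(1-x_i)\le M-\tfrac13
\]
for large $K$. Since $\|\zx\|_1\ge M-e(\zx)$, we obtain
$\Phi(\zx)\ge1/(M+2/3)-O(K^{-4})$. This exceeds $1/(1+M)$ by $\Omega(K^{-2})$.
All numerators and denominators in the instance are polynomial in $K$, so the
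hardness is strong. \feop

\end{document}
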